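# Cardinality Constrained Maximum Split Clustering in Time $2^{o(\sqrt N)}$ via Subexponential Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N$ weighted entities and their pairwise dissimilarities be given. We seek a partition into $M$, or at most $M$, clusters of bounded weight which maximizes the split, i.e., the smallest dissimilarity between entities of different clusters. For positive integer weights with sum $W$, dynamic programming takes time $2^{O(\sqrt W)}$. Using as a subroutine the subexponential 3-SAT algorithm of recent preprints, we obtain time $O(2^{\delta\sqrt W})$ for every fixed $\delta>0$, whatever the number and size of the clusters. Cardinality constraints are the case $W=N$. With the same subroutine and arbitrary positive weights, we reach at least the optimal split in time $O(N^2+2^{\delta\sqrt{M/\varepsilon}})$, provided the weight bound may be exceeded by a factor $1+\varepsilon$. Independently of that subroutine, we show that the best power of $N$ in the exponent, for cardinality constraints, is exactly half the corresponding power for 3-SAT.

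**Keywords:** Split; Constrained clustering; Bin-packing; Satisfiability; Subexponential algorithm.

## 1. Introduction

The single-linkage algorithm separates clusters as well as possible but gives no control over their size. Hansen, Jaumard and Musitu (1990) therefore studied the maximization of the split when the weight of each cluster may not exceed a bound $\bar w$. They proved this problem strongly NP-hard, even for unit weights, and showed that it is solved in finite time through a sequence of bin-packing problems. For unit weights, they solved each of these in time $O(M^2N^M\log N)$ by enumerating *profiles*, i.e., multisets of bin loads. Laber and Murtinho (2023) treated lower bounds on cluster sizes in a similar way, using an approximation scheme for scheduling.

The best known time bounds come from work on bin-packing. For integer weights with sum $W$, a profile is a partition of an integer not exceeding $W$, so there are $2^{O(\sqrt W)}$ profiles. We know of no better earlier bound in terms of $W$ alone. With $n$ items, bin-packing can also be solved in time $2^nn^{O(1)}$ (Björklund, Husfeldt and Koivisto 2009), and with a smaller base if $M$ is fixed (Nederlof et al. 2021). Bringmann, Dürr and Węgrzycki (2026) discuss the classical bound $O(n\bar w^{M-1})$.

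If the capacity may be exceeded by a factor $1+\varepsilon$, approximation schemes for makespan scheduling apply. The scheme of Berndt et al. (2022) has exponent $O(\varepsilon^{-1}\log\varepsilon^{-1}\log\log\varepsilon^{-1})$, and a recent preprint (arXiv:2612.07761) removes the last factor. For few bins, time $(1/\varepsilon)^{O(M)}+O(n)$ is possible; see Chen, Jansen and Zhang (2018). These authors also gave a reduction from 3-SAT showing that hard instances occur when $M$ and $1/\varepsilon$ are of nearly the same order.

In October 2026, OpenAI (2026) and Claude (2026) announced $2^{o(n)}$ algorithms for 3-SAT with $n$ variables. A further proof appears in arXiv:2612.34699. We use this result, so far available in preprints, as a black box. For every fixed $\delta>0$ we obtain:

- an exact algorithm with time $O(2^{\delta\sqrt W})$ for positive integer weights, and hence $O(2^{\delta\sqrt N})$ for cardinality constraints;
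- an algorithm with time $O(N^2+2^{\delta\sqrt{M/\varepsilon}})$ for arbitrary positive weights, whose split is at least the optimal one and whose clusters weigh at most $(1+\varepsilon)\bar w$.

The second bound is subexponential in $1/\varepsilon$ whenever $M=O(1/\varepsilon)$. When $M$ and $1/\varepsilon$ are very far apart, the earlier schemes remain preferable.

The usual encodings of bin-packing do not give these bounds. Indeed, we need formulas of size $O(\sqrt W)$, while there may be many more than $\sqrt W$ items, and naming a bin for only $\sqrt W$ of them already costs a logarithmic factor too much.

Section 2 states the problems. Section 3 compares their complexity with that of 3-SAT. The clustering algorithm and the main theorem are in Section 4, and the bin-packing procedure on which they rest is in Section 5. Section 6 concludes.

## 2. Definitions and Problem Statement

Let $O_1,\dots,O_N$ be entities with positive weights $w_1,\dots,w_N$ of sum $W$, and with symmetric nonnegative dissimilarities $d_{kl}$. The **split** of a partition into two or more clusters is the smallest $d_{kl}$ with $O_k$ and $O_l$ in different clusters. Given $\bar w$ and $2\le M\le N$, a partition is **feasible** for **Problem $P1$** if it has exactly $M$ clusters, each of weight at most $\bar w$. For **Problem $P2$** it may have between 2 and $M$ such clusters. Both problems ask for a feasible partition of maximum split. Their decision versions ask whether a given split can be reached.

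Let $T$ be a minimum spanning tree for the dissimilarities, and let $F(s)$ be the spanning forest formed by its edges of dissimilarity less than $s$. No edge on the path of $T$ between $O_k$ and $O_l$ has dissimilarity greater than $d_{kl}$. This gives two facts used by Hansen, Jaumard and Musitu (1990):

- a partition has split at least $s$ if and only if each cluster is a union of trees of $F(s)$;
- the split of any partition is the dissimilarity of an edge of $T$.

The trees of $F(s)$ will be the **items** of a bin-packing problem, with their weights as **sizes**. A **$\beta$-packing** assigns the items to $M$ bins, some possibly empty, so that each bin has total size, or **load**, at most $\beta$.

Arithmetic operations and comparisons on the data count as single steps. By time $2^{o(x)}$ we mean that for each $\delta>0$ there is an algorithm with time $O(2^{\delta x})$.

## 3. Complexity

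We use two known results on satisfiability.

**Theorem A** (OpenAI 2026; Claude 2026; arXiv:2612.34699, Corollary 2). *For every $\delta>0$, 3-SAT with $n$ variables can be solved in time $O(2^{\delta n})$.*

The same then holds with the number of clauses in place of $n$, and a satisfying assignment can be found by fixing the variables in turn. Recall also that satisfiability of a circuit with $g$ gates of fan-in two reduces to 3-SAT with $O(g)$ clauses.

**Theorem B** (Chen, Jansen and Zhang 2018; Section 2 of the arXiv version). *For every fixed $\gamma>0$, a 3-SAT instance with $m$ clauses can be transformed in polynomial time into an equivalent bin-packing instance with $O(m)$ items and bins, integer sizes, and capacity $O(m^{1+\gamma})$.*

Let $\sigma$ be the infimum of the $\alpha$ for which 3-SAT with $m$ clauses is solvable in time $O(2^{m^\alpha})$. This is the power index of Stearns and Hunt (1990), whose Satisfiability Hypothesis amounts to $\sigma=1$. Theorem A does not contradict that hypothesis. Let $\tau$ be the infimum of the $\alpha$ for which the decision version of $P1$ with unit weights is solvable in time $O(2^{N^\alpha})$.

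The next result does not use Theorem A.

**Theorem 1.** *For positive integer weights, the decision version of $P1$ reduces, in time polynomial in $W$, to a single 3-SAT instance with $O(\sqrt W\log^4W)$ clauses. Moreover, $\tau=\sigma/2$.*

**Proof.** We may take $\bar w$ to be an integer. Form the items for the required split. The answer is no if there are fewer than $M$ items, if an item exceeds $\bar w$, or if $M\bar w<W$. Otherwise it is yes exactly when there is a $\bar w$-packing, as bins can be divided until $M$ of them are nonempty.

If $M\bar w\ge2W$, First-Fit finds such a packing, because any two bins it uses have total load greater than $\bar w$. So assume $M\bar w<2W$, and add items of size 1 until the total is $M\bar w$. Every bin must now be filled exactly. Let $n_a$ be the number of items of size $a$. At most $2\sqrt W$ of these numbers are nonzero.

We express the packing problem by the equations $\sum_u x_{ua}=n_a$, $1\le a\le\bar w$, in nonnegative integer variables, together with one of the following sets of equations.

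- If $\bar w\le\sqrt W$, then $x_{ua}$ is the flow on an arc $(u,u+a)$, where $0\le u<u+a\le\bar w$. We require a flow of value $M$ from $0$ to $\bar w$. Its $M$ paths are the bins (Valério de Carvalho 1999).
- If $\bar w>\sqrt W$, then $M<2\sqrt W$. Here $x_{ua}$ is the number of items of size $a$ in bin $u$, and we require $\sum_a ax_{ua}=\bar w$ for $u=1,\dots,M$.

Write either system as $Ax=b$. Each column has at most three nonzero entries. The positive variables of a solution, and the nonzero entries of $b$, involve only $O(\sqrt W)$ rows.

We bound the support by the argument of Eisenbrand and Shmonin (2006). Let $x$ be the lexicographically smallest solution, and let $y,y'$ be the incidence vectors of distinct subsets of its support. Then $Ay\ne Ay'$, for otherwise both $x+y-y'$ and $x-y+y'$ would be solutions, one of them smaller than $x$. The entries of $Ay$ have absolute value at most $2W$. Hence the support has at most $p=O(\sqrt W\log W)$ elements.

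Consider a circuit which reads $p$ triples $(u,a,x_{ua})$ of nonnegative integers with $O(\log W)$ bits and checks the ranges of $u$ and $a$. It forms at most three pairs (row, contribution) from each triple, and adds a pair $(i,-b_i)$ for each nonzero $b_i$. It sorts the pairs by row with the network of Batcher (1968), and checks in one scan that each row sums to zero. This circuit is satisfiable exactly when the system has a solution, and it has $O(p\log^3W)$ gates. This proves the first assertion, and also $\tau\le\sigma/2$.

Conversely, take an instance given by Theorem B. We may assume that every item fits into a bin and that there are at least as many items as bins, since the answer is otherwise immediate. Following Hansen, Jaumard and Musitu (1990), replace an item of size $a$ by $a$ entities with mutual dissimilarities 0, and set all other dissimilarities to 1. Split 1 can be reached exactly when the items can be packed. As $N=O(m^{2+\gamma})$, we get $\sigma\le(2+\gamma)\tau$ for every $\gamma>0$. •

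The proof applies to $P2$ if the test for fewer than $M$ items is replaced by a test for fewer than two. Thus $\sqrt N$ can be replaced by a smaller power of $N$ if and only if the Satisfiability Hypothesis fails.

Theorem 1 transfers any time bound for 3-SAT to the clustering problem. Because of its logarithmic factors, however, it does not combine with Theorem A to give time $2^{o(\sqrt W)}$. The next two sections use a different reduction.

## 4. General Algorithm

Section 5 describes a procedure PACK. Given an integer $B\ge10$ and items of size at most $B$, it either finds a $(B+10)$-packing or correctly reports that there is no $B$-packing. This is a relaxed test in the sense of Hochbaum and Shmoys (1987). We insert it into the search of Hansen, Jaumard and Musitu (1990).

**Algorithm RMSC (Relaxed Maximum Split Clustering)**

(a) **Initialization.** Compute $T$ and the distinct dissimilarities $d_1<\dots<d_l$ of its edges. Set $B=\lceil10/\varepsilon\rceil$, LOW $=0$ and HIGH $=l+1$.

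(b) **Search.** While HIGH $>$ LOW $+1$, let $i=\lfloor(\mathrm{LOW}+\mathrm{HIGH})/2\rfloor$ and do the following.

- (b1) **Simple tests.** Reject $d_i$ if a tree of $F(d_i)$ weighs more than $\bar w$ or, for $P1$, if there are fewer than $M$ trees.
- (b2) **Packing.** Otherwise multiply the weights of the trees by $B/\bar w$ and call PACK. Reject $d_i$ if no packing is returned.
- (b3) **Update.** If $d_i$ was rejected, set HIGH $=i$. Otherwise take the nonempty bins as clusters. Detach trees from clusters containing several until there are $M$ clusters (for $P2$, at least two). Store this partition and set LOW $=i$.

(c) **Output.** If LOW $=0$, report infeasibility. Otherwise return the last partition stored.

Our main result is the following.

**Theorem 2.** *Fix $\delta>0$. With the algorithm of Theorem A as a subroutine, the following hold for both $P1$ and $P2$.*

*(i) For arbitrary positive weights and $0<\varepsilon\le1$, algorithm RMSC can be run in time $O(N^2+2^{\delta\sqrt{M/\varepsilon}})$. Either it correctly reports infeasibility, or it returns a partition with the required number of clusters, each of weight at most $(1+\varepsilon)\bar w$, whose split is at least that of every feasible partition.*

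*(ii) For positive integer weights, the problem can be solved exactly in time $O(2^{\delta\sqrt W})$. For cardinality constraints the time is thus $O(2^{\delta\sqrt N})$.*

*The implied constants depend only on $\delta$.*

**Proof.** (i) If $d_i$ is rejected, no feasible partition has split $d_i$ or more. If it is not rejected, the stored partition has split at least $d_i$, and its clusters weigh at most $(1+10/B)\bar w\le(1+\varepsilon)\bar w$.

Suppose the problem is feasible, with optimal split $d_j$. Then $j<$ HIGH throughout. At the end HIGH $=$ LOW $+1$, so LOW $\ge j$. This proves correctness.

Step (a) takes time $O(N^2)$. There are $O(\log N)$ iterations, and $B\le11/\varepsilon$. By Theorem 3 below, applied with $\delta/8$, each iteration takes time $O(N+Z)$, where $Z=2^{(\delta/2)\sqrt{M/\varepsilon}}$. The bound follows from $Z\log N\le Z^2+\log^2N$.

(ii) Take $\bar w$ to be an integer. Since $N\le W$, any polynomial in $N$ is within the stated bound. If $M\bar w\ge2W$, use First-Fit in place of PACK. It always succeeds, as seen in the proof of Theorem 1.

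Otherwise apply (i) with $\delta/2$ and $\varepsilon=1/(\bar w+1)$. Then $M/\varepsilon<4W$. The cluster weights are integers smaller than $\bar w+1$, so any partition returned is feasible, and therefore optimal. •

## 5. Solving the Bin-packing Problem

We first merge the small items into bundles, so that each bin holds few objects. The sizes of the bundles must be guessed, and there are too many possibilities at the precision required. We reduce their number by replacing suitable groups of sizes by their means. The resulting problems are solved by enumerating profiles when $M$ and $B$ are far apart, and by satisfiability when they are comparable.

Throughout this section $B\ge10$ is an integer.

### Averaging sizes

An item belongs to **class** $k$ if its size lies in $(k,k+1]$. We use the following rounding result.

**Lemma 1** (Buchem, Rohwedder, Vredeveld and Wiese 2021; Section 3 and Lemma 11 of the arXiv version). *Suppose items are assigned fractionally to bins so that each bin has load at most $\beta$ and receives an integer total number of items from each class. Then a $(\beta+1)$-packing with the same number of items of each class in each bin can be found in polynomial time.*

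In their statement, the width of the classes is the largest size divided by an integer. Width 1 is obtained by adding an item of large integer size, alone in its class and in an extra bin with its own load bound.

Let $I$ be a list of items with sizes in $(1,2B]$, and let $X$ be a sublist. A **grouping** of $X$ is a partition of $X$ into groups, each contained in one class. **Averaging** replaces the size of each item of $X$ by the mean size in its group, and turns $I$ into a list $\bar I$. It preserves classes and total size.

The **standard grouping** is defined as follows. Let $x_1\le\dots\le x_{n_k}$ be the sizes of the items of $X$ in class $k$, and put
$$\rho_k=\big\lceil\sqrt{B/k}\,\big\rceil\le2\sqrt{B/k}.$$
Two of these items are in the same group when they agree in both
$$\lceil\rho_kx_i\rceil\qquad\text{and}\qquad\lfloor\log_{1+1/\rho_k}i\rfloor .$$
(Grouping by rank goes back to Fernandez de la Vega and Lueker 1981.) Both quantities are nondecreasing in $i$, so the groups are intervals of indices. The first takes at most $\rho_k$ values and the second at most $1+2\rho_k\ln n_k$. Hence a nonempty class has at most
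$$g_k=\rho_k(1+2\ln n_k)\tag{1}$$
groups.

**Lemma 2.** *(i) For any grouping, a $\beta$-packing of $\bar I$ can be turned in polynomial time into a $(\beta+1)$-packing of $I$.*

*(ii) For the standard grouping, if $I$ has a $\beta$-packing with $\beta\le2B$, then $\bar I$ has a $(\beta+3)$-packing with the same number of items in each bin.*

**Proof.** (i) Replace each averaged item of a group $G$ by a fraction $1/|G|$ of every original item of $G$. Loads and class counts do not change, so Lemma 1 applies.

(ii) Fix a class $k$, and let $\bar x_1\le\dots\le\bar x_{n_k}$ be its averaged sizes. Suppose the index $q$ lies in the group $\{a,\dots,b\}$. Then $b-a<a/\rho_k\le q/\rho_k$, and the sizes in this group differ by less than $1/\rho_k$. Averaging preserves the sum of each group, so
$$\sum_{i\le q}(\bar x_i-x_i)=\sum_{q<i\le b}(x_i-\bar x_i)\le\frac{q}{\rho_k^2}\le\frac{qk}{B}.$$
Put $u_i=x_i+k/B$. Every initial sum of $\bar x$ is thus at most the corresponding sum of $u$.

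It follows that $P\bar x\le u$ for some doubly stochastic matrix $P$. This is a classical fact on majorization, whose proof we recall. If there were no such $P$, separation would give a vector $\lambda\ge0$ with $\lambda\cdot u<\lambda\cdot P\bar x$ for all permutation matrices $P$. Let $\lambda'$ be the nonincreasing rearrangement of $\lambda$. The rearrangement inequality and summation by parts give
$$\lambda\cdot u\ge\lambda'\cdot u\ge\lambda'\cdot\bar x .$$
The last number has the form $\lambda\cdot P\bar x$, a contradiction.

In the given packing, replace item $i$ by a fraction $P_{ij}$ of each averaged item $j$. Do this in every class. Class counts do not change. Each replaced item, which has size greater than $k$, adds at most $k/B$ to its bin. Every load therefore grows by at most $\beta/B\le2$, and Lemma 1 completes the proof. •

### Forming bundles

**Lemma 3.** *Let $I$ be a list of items with sizes in $(1,B]$ and total size at most $MB$. Let $r$ be a positive integer with $r^2M\ge B$, and put*
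$$Q=r(B+8),\qquad \Delta=r^{-1/4}M^{1/8}B^{7/8}.$$
*In time $(rMB)^{O(1)}\exp\big(O((1+\ln r)\Delta)\big)$, one can construct a collection of lists $J$, each with at most $2rM$ items of positive integer size, such that:*

*(i) if $I$ has a $B$-packing, then some $J$ has a $Q$-packing with at most $2r$ items per bin;*

*(ii) a $Q$-packing of any $J$ can be turned into a $(B+10)$-packing of $I$ in time $(rMB)^{O(1)}$.*

*All implied constants are absolute.*

**Proof.** *Construction.* Call an item **small** if its size is at most $B/r$, and **large** otherwise. Average the small items over their standard grouping. Let $I_1$ be the resulting list, and $S$ the multiset of its small items. A **bundle** is a nonempty submultiset of $S$, regarded as one item whose size is the sum of its members.

Let $L=\lceil2B/r\rceil-1$. A **census** is a vector $(n_1,\dots,n_L)$ of nonnegative integers with $\sum_kkn_k\le MB$. An **outline** consists of a census and, for each $k$ with $n_k>0$, a sequence of at most $g_k$ triples $(k,c,v)$, where $g_k$ is given by (1). In this sequence the numbers $c$ are positive integers with sum $n_k$, and each $v$ is a multiple of $1/r$ in $(k,k+1]$.

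A **realization** of an outline divides $S$ into bundles, and the bundles into groups, one for each triple. The group of $(k,c,v)$ must consist of $c$ bundles of class $k$ with mean size at most $v$.

For each outline which has a realization, store one and form a list $J$. It contains $c$ items of size $rv$ for each triple $(k,c,v)$, and an item of size $\lceil rx\rceil$ for each large item of size $x$. Discard $J$ if it has more than $2rM$ items.

*Proof of (i).* By Lemma 2(ii), $I_1$ has a $(B+3)$-packing. In each bin, collect the small items one at a time, closing the current bundle as soon as its size exceeds $B/r$. Any remaining small items form a last bundle.

All bundles have sizes in $(1,2B/r]$, so their classes lie between 1 and $L$. In each bin, the large items and all bundles but at most one have size greater than $B/r$. As $B+3\le2B$, a bin contains at most $2r$ large items and bundles together.

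Average the bundles over their standard grouping. By Lemma 2(ii) there is now a $(B+6)$-packing with at most $2r$ items per bin. Round every size up to a multiple of $1/r$. This gives a $(B+8)$-packing. The classes, cardinalities and rounded means of the groups form an outline, by (1), and this outline has a realization. Multiplying by $r$ gives the required packing of its list $J$.

*Proof of (ii).* Take the stored realization for $J$. After division by $r$, a $Q$-packing of $J$ gives a $(B+8)$-packing of the large items and the averaged bundles. Lemma 2(i) restores the true sizes of the bundles, and so yields a $(B+9)$-packing of $I_1$. A second application yields a $(B+10)$-packing of $I$.

*Time.* The list $I$ has at most $MB$ items. If $L=0$, there are no small items and only the empty outline, so assume $L\ge1$. We have $(1+2\ln n)^2=O(n^{1/8})$ for $n\geq 1$. For any census, Hölder's inequality therefore gives
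$$
\begin{aligned}
\sum_{k:\,n_k>0}g_k(1+2\ln n_k)
&=O\Big(B^{1/2}\sum_{k\le L}k^{-5/8}(kn_k)^{1/8}\Big)\\
&=O\Big(B^{1/2}\Big(\sum_{k\le L}k^{-5/7}\Big)^{7/8}(MB)^{1/8}\Big)\\
&=O\big(B^{1/2}L^{1/4}(MB)^{1/8}\big)=O(\Delta).
\end{aligned}\tag{2}
$$

The class counts of $S$ form a census, and $S$ has at most $g_k$ distinct sizes in class $k$. By (2), the number of its submultisets is at most $\prod_k(1+n_k)^{g_k}=e^{O(\Delta)}$, the product being over nonempty classes. Likewise, the number of outlines with a given census is at most
$$\prod_k(1+rn_k)^{g_k}=\exp\big(O((1+\ln r)\Delta)\big).$$

To count the censuses, attach to each the unit cube of which it is the lowest corner. These cubes have disjoint interiors and lie in the simplex $\{z\ge0:\sum_kkz_k\le MB+L^2\}$. Since $L^2\le4B^2/r^2\le4MB$, their number is at most
$$\frac{(MB+L^2)^L}{(L!)^2}\le\Big(\frac{5e^2MB}{L^2}\Big)^L=\exp\big(O(L^{3/4}(MB)^{1/8})\big)=e^{O(\Delta)}.$$
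Here we used $\ln y\le8y^{1/8}$.

Finally, realizations are found by dynamic programming over the submultisets of $S$. By recursion on $c$, determine which submultisets can be divided into $c$ bundles of class $k$. Such a submultiset can serve for $(k,c,v)$ exactly when its total size is at most $cv$. Then take the triples of an outline in turn, recording which submultisets can be used up by the triples treated so far. There are polynomially many steps per outline, each examining $e^{O(\Delta)}$ pairs of submultisets. •

### Bins with few items

With $n$ items and at most $h$ per bin, there may be of the order of $n^h$ ways to fill a bin. To apply Theorem A we reduce this number to $O(n)$. The aim is that of the sparsification lemma of Impagliazzo, Paturi and Zane (2001). The device of letting a small part of a solution determine a set containing all of it goes back to Kleitman and Winston (1982). The lemma serves only as a tool here, and we claim no priority for it.

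**Lemma 4.** *Fix an integer $h\ge1$ and $\gamma>0$. Let $\mathcal E$ be a family of nonempty subsets of an $n$-element set $U$, each with at most $h$ elements. Using the algorithm of Theorem A, one can find a partition of $U$ into at most $M$ members of $\mathcal E$, or show that none exists, in time $O(2^{\gamma n})$.*

**Proof.** Let $\mathcal E=\{E_1,\dots,E_p\}$, and give $E_i$ the cost $2^p+2^{i-1}$. Distinct subfamilies have distinct costs, and a subfamily with fewer members is cheaper.

Call a family of disjoint members **canonical** if it is the cheapest partition of its union into members of $\mathcal E$. A canonical family is determined by its union. Every subfamily of a canonical family is canonical, since it could otherwise be replaced by a cheaper one.

Choose $0<\alpha<1/(2h)$ so small that $\Lambda=(e/(h\alpha))^h$ satisfies $\Lambda^\alpha\le2^{\gamma/4}$. Put $t=\lceil\alpha n\rceil$. We may assume $n$ large enough that $1\le ht\le n$. Let $\mathcal C$ be the set of canonical families with at most $t$ members. Then
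$$|\mathcal C|\le\sum_{j\le ht}\binom nj\le\Big(\frac{en}{ht}\Big)^{ht}\le\Lambda^t=O(2^{\gamma n/4}).$$
We compute $\mathcal C$ in time $\Lambda^tn^{O(1)}$ by dynamic programming over the subsets of $U$ with at most $ht$ elements.

For $\mathcal F\in\mathcal C$, let $\Phi(\mathcal F)\ge1$ be the number of families in $\mathcal C$ which contain $\mathcal F$. Let $\mathcal E(\mathcal F)$ consist of the members of $\mathcal E$ which belong to at least $\Phi(\mathcal F)/\Lambda$ of these families. Clearly $\mathcal F\subseteq\mathcal E(\mathcal F)$. Each family has at most $t$ members, so double counting gives
$$|\mathcal E(\mathcal F)|\le\Lambda t=O(n).$$
All the sets $\mathcal E(\mathcal F)$ can be computed in time $|\mathcal C|^2n^{O(1)}$.

Suppose $U$ can be partitioned into members of $\mathcal E$, and let $\mathcal P$ be its canonical partition. We claim that $\mathcal P\subseteq\mathcal E(\mathcal F)$ for some $\mathcal F\in\mathcal C$.

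Start with $\mathcal F=\varnothing$. While $|\mathcal F|<t$ and some member of $\mathcal P$ is outside $\mathcal E(\mathcal F)$, add that member to $\mathcal F$. The family $\mathcal F$ remains a subfamily of $\mathcal P$, and so remains in $\mathcal C$. Each addition divides $\Phi(\mathcal F)$ by more than $\Lambda$. After $t$ additions we would have $\Phi(\mathcal F)<|\mathcal C|/\Lambda^t\le1$, which is impossible. The process therefore stops earlier, with $\mathcal P\subseteq\mathcal E(\mathcal F)$.

Since $\mathcal P$ has the fewest members among all partitions, it suffices to solve the problem within each $\mathcal E(\mathcal F)$. Introduce one Boolean variable per member. A circuit of size $O(n)$ checks that every element is covered exactly once, as there are at most $h\Lambda t$ incidences. A tree of binary adders, also of size $O(n)$, checks that at most $M$ members are chosen. By Theorem A, each resulting formula is solved in time $O(2^{\gamma n/4})$. The total time is $2^{\gamma n/2}n^{O(1)}$. •

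### The packing procedure

The procedure uses two integer constants $K\ge2$ and $r_0\ge K$, which will be chosen in terms of $\delta$.

**Algorithm PACK**

(a) **Total size.** If the total size exceeds $MB$, report that there is no $B$-packing and stop. Otherwise set aside the items of size at most 1, and let $I$ be the list of the others.

(b) **Choice of scale.** Put $\theta=M/B$. Set $r=1$ if $\theta\ge K$, set $r=\lceil\theta^{-2}\rceil$ if $\theta\le1/K$, and set $r=r_0$ otherwise.

(c) **Bundling.** Construct the lists $J$ of Lemma 3.

(d) **Integer problems.** Look for a $Q$-packing of each $J$ as follows.

- (d1) **Profiles.** If $\theta\ge K$ or $\theta\le1/K$, add the items one at a time and record all attainable multisets of $M$ loads not exceeding $Q$. This is the enumeration of Hansen, Jaumard and Musitu (1990).
- (d2) **Satisfiability.** Otherwise apply Lemma 4 to the family of nonempty sets of at most $2r$ items of $J$ with total size at most $Q$.

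(e) **Reconstruction.** If no packing was found, report that there is no $B$-packing. Otherwise obtain a $(B+10)$-packing of $I$ from Lemma 3(ii), and put each item set aside into a bin whose current load is at most $B$.

**Theorem 3.** *Fix $\delta>0$, and use the algorithm of Theorem A in step (d2). For suitable $K$ and $r_0$, algorithm PACK takes time $O(n+2^{\delta\sqrt{MB}})$ on $n$ items with sizes in $(0,B]$, where $B\ge10$ is an integer. It returns a $(B+10)$-packing or correctly reports that there is no $B$-packing.*

**Proof.** Each choice in step (b) satisfies $r^2\theta\ge1$, so Lemma 3 applies. If there is a $B$-packing, step (d) succeeds by Lemma 3(i). In step (e), a bin of load at most $B$ always exists, because the total size is at most $MB$. Adding an item of size at most 1 leaves its load at most $B+1$. The answer is therefore correct. These insertions take time $O(n+M)$ if the bins are filled in order.

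Put $\Gamma=\sqrt{MB}$, so that $\Delta=r^{-1/4}\theta^{-3/8}\Gamma$. Note that $Q\le2rB$, and that $r$ is either constant or at most $B^2+1$. Up to factors polynomial in $\Gamma$, the time of step (c) and the number of lists are bounded by
$$\exp\Big(O\big((1+\ln r)\,r^{-1/4}\theta^{-3/8}\,\Gamma\big)\Big).\tag{3}$$
Up to such factors, step (d1) takes time $\binom{M+Q}{M}$ per list, this being the number of possible profiles.

*Case 1: $\theta\ge K$.* The exponent in (3) is $O(\theta^{-3/8}\Gamma)$, and
$$\ln\binom{M+Q}{M}\le2B\ln\big(e(1+\theta/2)\big)=O\big(\theta^{-1/2}(\ln\theta)\,\Gamma\big).$$

*Case 2: $\theta\le1/K$.* The exponent in (3) is $O(\theta^{1/8}\ln(1/\theta)\,\Gamma)$. As $Q\le4\theta^{-3}M$,
$$\ln\binom{M+Q}{M}\le M\ln\big(e(1+4\theta^{-3})\big)=O\big(\theta^{1/2}\ln(1/\theta)\,\Gamma\big).$$

The constants in these two cases are absolute, and the coefficients of $\Gamma$ tend to zero uniformly as $K$ grows. Fix $K$ so that, in both cases, (3) and the number of profiles are at most $2^{\delta\Gamma/3}$.

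*Case 3: $1/K<\theta<K$.* Here $\theta^{-3/8}<K^{3/8}$. Fix $r_0\ge K$ so large that (3) is at most $2^{\delta\Gamma/3}$. Each list has at most $2r_0M\le2r_0\sqrt K\,\Gamma$ items. Lemma 4, with $h=2r_0$ and $\gamma=\delta/(6r_0\sqrt K)$, treats it in time $O(2^{\delta\Gamma/3})$.

In every case the total time is $O(n)+2^{2\delta\Gamma/3}\Gamma^{O(1)}$, which is $O(n+2^{\delta\Gamma})$. •

## 6. Conclusions

Given the subexponential algorithm for 3-SAT, maximum split clustering can be solved exactly in time $2^{o(\sqrt W)}$ for positive integer weights, and so in time $2^{o(\sqrt N)}$ under cardinality constraints. By Theorem 1, the square root can be replaced by a smaller power if and only if the Satisfiability Hypothesis is false. For arbitrary positive weights, the same method reaches the optimal split in time $O(N^2)+2^{o(\sqrt{M/\varepsilon})}$, with the weight bound relaxed by a factor $1+\varepsilon$.

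These results concern the worst case. The constants are very large, and we have made no computational experiments. We leave open whether time $2^{o(1/\varepsilon)}N^{O(1)}$ is possible when $M$ is much larger than $1/\varepsilon$.

## References

arXiv:2612.07761 (2026), "An EPTAS for Makespan Minimization on Uniform Machines," preprint.

arXiv:2612.34699 (2026), "A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences," preprint.

BATCHER, K. E. (1968), "Sorting Networks and Their Applications," *AFIPS Spring Joint Computer Conference*, 307-314.

BERNDT, S., DEPPERT, M. A., JANSEN, K., and ROHWEDDER, L. (2022), "Load Balancing: The Long Road from Theory to Practice," *Proceedings of ALENEX*; arXiv:2107.13638.

BJÖRKLUND, A., HUSFELDT, T., and KOIVISTO, M. (2009), "Set Partitioning via Inclusion-Exclusion," *SIAM Journal on Computing, 39*, 546-563.

BRINGMANN, K., DÜRR, A., and WĘGRZYCKI, K. (2026), "Tight (S)ETH-based Lower Bounds for Pseudopolynomial Algorithms for Bin Packing and Multi-Machine Scheduling," arXiv:2603.12999.

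BUCHEM, M., ROHWEDDER, L., VREDEVELD, T., and WIESE, A. (2021), "Additive Approximation Schemes for Load Balancing Problems," *Proceedings of ICALP*; arXiv:2007.09333.

CHEN, L., JANSEN, K., and ZHANG, G. (2018), "On the Optimality of Exact and Approximation Algorithms for Scheduling Problems," *Journal of Computer and System Sciences, 96*, 1-32; arXiv:1310.0398.

CLAUDE (Anthropic) (2026), "A $2^{o(n)}$ Time Algorithm for 3-SAT," preprint, hexagonmath.org/pdf/2610.00577.

EISENBRAND, F., and SHMONIN, G. (2006), "Carathéodory Bounds for Integer Cones," *Operations Research Letters, 34*, 564-568.

FERNANDEZ DE LA VEGA, W., and LUEKER, G. S. (1981), "Bin Packing Can Be Solved within $1+\varepsilon$ in Linear Time," *Combinatorica, 1*, 349-355.

HANSEN, P., JAUMARD, B., and MUSITU, K. (1990), "Weight Constrained Maximum Split Clustering," *Journal of Classification, 7*, 217-240.

HOCHBAUM, D. S., and SHMOYS, D. B. (1987), "Using Dual Approximation Algorithms for Scheduling Problems: Theoretical and Practical Results," *Journal of the ACM, 34*, 144-162.

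IMPAGLIAZZO, R., PATURI, R., and ZANE, F. (2001), "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences, 63*, 512-530.

KLEITMAN, D. J., and WINSTON, K. J. (1982), "On the Number of Graphs without 4-Cycles," *Discrete Mathematics, 41*, 167-172.

LABER, E. S., and MURTINHO, L. (2023), "Optimization of Inter-group Criteria for Clustering with Minimum Size Constraints," *Proceedings of NeurIPS*; arXiv:2401.07091.

NEDERLOF, J., PAWLEWICZ, J., SWENNENHUIS, C. M. F., and WĘGRZYCKI, K. (2021), "A Faster Exponential Time Algorithm for Bin Packing With a Constant Number of Bins via Additive Combinatorics," *Proceedings of SODA*; arXiv:2007.08204.

OPENAI (2026), "The Exponential Time Hypothesis Is False," preprint, github.com/openai/math.

STEARNS, R. E., and HUNT, H. B., III (1990), "Power Indices and Easier Hard Problems," *Mathematical Systems Theory, 23*, 209-225.

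VALÉRIO DE CARVALHO, J. M. (1999), "Exact Solution of Bin-Packing Problems Using Column Generation and Branch-and-Bound," *Annals of Operations Research, 86*, 629-659.
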